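\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}

\title{Round-optimal ascending auctions need exponentially many long steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ objects, each available in several copies, are sold to $n$ buyers with integer truncated additive valuations. We study ascending auctions that learn about the valuations from demand reports at the current prices and raise each price by at most one per round. They need at least $\nrm{p^*}$ rounds to reach the buyer-optimal Walrasian prices $p^*$. The flow-based auction of Eickhoff, McCormick, Peis, Rieken and Vargas Koch attains this bound. It has at most $mD$ phases, or long steps, where $D$ is the total demand and a phase is a run of rounds with the same price increment.

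We show that \emph{every} auction with the optimal number of rounds needs $2^{n-2}$ phases in the worst case for $m=n\ge4$, and $\Omega(mD)$ phases when $2\log_2D\le m\le D$. We also bound the number of phases of the flow-based auction by $\binom{n+m}{n}^{1/2}$ times a polynomial. This is tight up to a polynomial factor for $m=n$, and up to a further factor $1.18^{\min\{n,m\}}$ in general. If $(1+\eps)\nrm{p^*}$ rounds are allowed, with $0<\eps\le1/32$, then $O(nm^2\eps^{-1}\log(2+\nrm{p^*}))$ phases suffice, and $\Omega(\eps^{-1}\log\nrm{p^*})$ are necessary on markets with $\nrm{p^*}\ge\eps^{-2}$ and $n,m=O(\log\nrm{p^*})$.
\end{abstract}

\section{Introduction}

A \emph{market} has a set $\Omega$ of $m$ objects and a set $N$ of $n$ buyers. Object $i$ comes in $b_i\ge1$ units. Buyer $j$ wants at most $d_j\ge1$ units in total and values each unit of $i$ at $v_{ij}\in\Z_+$. Such valuations are called \emph{truncated additive}. We write $D=\sum_jd_j$.

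At prices $p\ge0$, a unit of $i$ gives $j$ the \emph{payoff} $v_{ij}-p_i$. Her \emph{preferred bundles} maximize the total payoff among the bundles with at most $d_j$ units, at most $b_i$ of them from object $i$. Prices are \emph{competitive} if all buyers can receive preferred bundles simultaneously. Eickhoff et al.~\cite{EMPRV} show that there is a component-wise least competitive vector $p^*$, that it is the buyer-optimal Walrasian price vector, and that an ascending auction based on minimum cuts finds it. We call theirs the \emph{flow-based auction}.

Their buyers communicate by \emph{tier reports}. A buyer fills her demand greedily with units of positive payoff. She then names the objects whose payoff exceeds that of the last unit taken, those whose payoff equals it, and those with payoff zero. This determines all her preferred bundles.

\paragraph{Rounds and phases.}
In this paper, an \emph{auction} knows the supplies and demands and starts at $p=0$. It repeatedly collects the tier reports at the current prices, and then either stops or performs a \emph{round}, in which it adds a vector from $[0,1]^\Omega$ to the prices. It may use randomness and unlimited memory and computation. On every market it must stop at $p^*$ with probability one.

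Clearly, $\nrm{p^*}$ rounds are necessary. An auction is \emph{$(1+\eps)$-fast} if its expected number of rounds is at most $(1+\eps)\nrm{p^*}$ on every market. It is \emph{round-optimal} if this holds with $\eps=0$. The flow-based auction is round-optimal.

A \emph{phase} is a maximal sequence of consecutive rounds with the same increment. A long step performs several rounds of one phase at once, so the number of phases is a lower bound on the number of long steps. The flow-based auction has at most $mD$ phases. This is the source of the pseudo-polynomial running time of its long-step version in \cite[Section~5.2]{EMPRV}. One may hope to remove the factor $D$ by a better analysis or a better choice of increments. The following example shows why there is little choice.

\begin{example}
Objects $\alpha,\beta$ have supplies $2$ and $1$. Three buyers of demand one have values $(5,0)$, $(5,4)$ and $(0,1)$. A fourth has demand two and values $(\theta,0)$. For $\theta=0,1,2,3$ the vector $p^*$ is $(0,0)$, $(1,0)$, $(2,1)$, $(3,1)$. An auctioneer who knew that $\theta=3$ could raise $\alpha$ twice and then both objects, using two phases. But $\theta$ is revealed only when the price of $\alpha$ reaches it, and then a round-optimal auction has no time left. It must therefore visit all four vectors, which takes three phases.
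\end{example}

\subsection{Our contribution}

We prove nearly matching bounds on the number of phases, both for round-optimal auctions and for auctions that may take slightly longer.

Section~\ref{sec:circuits} turns any circuit of minimum and maximum gates with additive constants into a market whose buyer-optimal prices evaluate the circuit at one private value $\theta$. A fast auction has to trace the function computed by the circuit, even if it knows all data except $\theta$.

Section~\ref{sec:lower} deduces that every round-optimal auction needs $2^{n-2}$ phases for $m=n\ge4$, and $mD/64$ phases if $D\ge16$ and $2\log_2D\le m\le D$. In this range the bound $mD$ is therefore tight, and no other round-optimal auction improves on it by more than a constant factor.

Section~\ref{sec:upper} gives an upper bound for the flow-based auction that is independent of supplies, demands and values. For $n,m\ge6$, the best worst-case number of phases of a round-optimal auction on markets with at most $n$ buyers and $m$ objects then lies between
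\[
1.18^{-\min\{n,m\}}(n+m)^{-9/2}\binom{n+m}{n}^{1/2}
\qquad\text{and}\qquad
O\big((n+m)^{7/2}\big)\binom{n+m}{n}^{1/2}.
\]
For $m=n$ it lies between $2^{n-2}$ and $O(n^32^n)$.

Section~\ref{sec:trade} shows that, for small $\eps$, $(1+\eps)$-fast auctions need of order $1/\eps$ phases, up to factors polynomial in $n$, $m$ and $\log\nrm{p^*}$. The lower bound holds already with $O(\log(1/\eps))$ buyers and objects.

Section~\ref{sec:reopt} addresses a question of \cite{EMPRV} on reoptimization. After the demand grows by $\Delta$ units, the restarted flow-based auction has $\Theta(m\Delta)$ phases in the worst case, for $4\le\Delta\le2^{m/2}$.

\subsection{Known results and related work}

The flow-based auction follows the price path of the auctions of Gul and Stacchetti~\cite{GS} and Ausubel~\cite{Aus}. Let $V_j(p)$ be the total payoff of a preferred bundle of $j$. The \emph{Lyapunov function} is $L(p)=\sum_jV_j(p)+\sum_ib_ip_i$. We write $\chi_X$ for the characteristic vector of $X$, and $\vee,\wedge$ for the component-wise maximum and minimum. We use the following facts.
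\begin{itemize}
\item[(F1)] The vector $p^*$ is the least minimizer of $L$ on $\Z_+^\Omega$. For $p,q\in\Z_+^\Omega$ and $\alpha\in\Z_+$,
\begin{equation}\label{eq:sub}
L(p)+L(q)\ \ge\ L\big(p\vee(q-\alpha\one)\big)+L\big((p+\alpha\one)\wedge q\big).
\end{equation}
See Ausubel~\cite{Aus} and Murota, Shioura and Yang~\cite{MSY}.
\item[(F2)] The flow-based auction adds $\chi_X$ for the inclusion-wise minimal set $X$ minimizing $L(p+\chi_X)$, and stops if $X=\varnothing$ \cite[Section~5.1]{EMPRV}. From an integer vector $p\le p^*$ it takes $\nrm{p^*-p}$ rounds~\cite{MSY}.
\item[(F3)] Along this auction, $\max_X(L(p)-L(p+\chi_X))$ never increases, and while it stays the same the raised set can only grow \cite[Proposition~4.16]{Shi}. So the number of phases is at most $m$ times the initial value of this maximum, which is at most $D$.
\end{itemize}

Later work speeds up a single round~\cite{ENPRVV} and extends the admissible choices of the raised set from unit-demand buyers~\cite{AAT} to strong gross substitutes~\cite{MS26}. Baldwin et al.~\cite{BGKL} obtain a polynomial algorithm from long steps when the input is a list of unit bids. We know of no earlier superpolynomial lower bound on phases that holds for all round-optimal auctions, and of no earlier trade-off between rounds and phases.

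For the flow-based auction itself, exponential behavior is suggested by Zadeh's examples for minimum cost flow algorithms~\cite{Zad}; see also \cite{DS,BCMRR}. Our binary circuit uses his idea of doubling the work with two more nodes. Repeated folding of a piecewise linear function is also familiar from neural networks~\cite{MPCB}. Arguments that an ascending price path cannot distinguish two markets appear in \cite{GS,BN}, where they concern payments and allocations. Our upper bound is roughly the square root of $\binom{n+m-2}{n-1}$, the largest number of vertices of a dual transportation polyhedron~\cite{BR}.

\section{Markets that evaluate circuits}\label{sec:circuits}

We first record the optimality conditions. For $u\in\mathbb R_+^N$ and $p\in\mathbb R_+^\Omega$ let
\[
\Psi(u,p)=\sum_jd_ju_j+\sum_ib_ip_i+\sum_{i,j}b_i\max\{0,v_{ij}-u_j-p_i\}.
\]
Linear programming duality for each buyer gives $L(p)=\min_{u\ge0}\Psi(u,p)$. Minimizing $\Psi$ is dual to maximizing $\sum v_{ij}x_{ij}$ subject to $0\le x_{ij}\le b_i$, $\sum_ix_{ij}\le d_j$ and $\sum_jx_{ij}\le b_i$. Call a buyer or object \emph{saturated} if its sum constraint is tight. Feasible solutions $(u,p)$ and $x$ are both optimal if and only if
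\begin{equation}\label{eq:cs}
\begin{gathered}
x_{ij}>0\ \Rightarrow\ u_j+p_i\le v_{ij},\qquad x_{ij}<b_i\ \Rightarrow\ u_j+p_i\ge v_{ij},\\
u_j=0\text{ for unsaturated }j,\qquad p_i=0\text{ for unsaturated }i.
\end{gathered}
\end{equation}

\subsection{Construction of the market}

A \emph{staircase} is a continuous function that is integral at integers and has slope $0$ or $1$ between any two consecutive integers. Two staircases cannot cross between consecutive integers. Hence the minimum, the maximum and the second largest of several staircases are staircases.

Fix an integer $T\ge1$. A \emph{circuit} is a sequence of nodes $z$, each computing a staircase $f_z$ on $[0,T]$. The first node is the \emph{input} $o$, with $f_o(t)=t$. Every other node has a nonempty finite list of \emph{terms}. A term is an integer constant, or $f_a$ plus an integer for an earlier node $a$. A list refers to each node at most once. There are three kinds of nodes besides the input.
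\begin{itemize}
\item A \emph{min gate} computes the minimum of its terms. It refers only to $o$ and to max gates.
\item A \emph{max gate} computes the maximum of its terms. It refers only to min gates.
\item An \emph{output} computes the second largest of at least two terms, all of which refer to min gates.
\end{itemize}
The second node is always the min gate with the single term $f_o$.

At each integer time, select a smallest term of every min gate and a largest term of every max gate and output. If the selected term of $z$ refers to $a$, then $a$ is the \emph{parent} of $z$ at that time and $z$ is a \emph{child} of $a$. Positive integer weights $w_z$ are \emph{admissible} if, at each integer time, every node weighs more than all its children together. Decreasing powers of two are always admissible.

Given admissible weights and $\theta\in\{0,\dots,T\}$, we define a market $M_\theta$. Each min gate $j$ is a buyer with demand $w_j$. Each other node $i$ is an object with supply $w_i$. Put
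\[
u_j(t)=f_j(T)-f_j(t)\ge0,\qquad q_i(t)=f_i(t)-f_i(0)\in[0,t].
\]
If $j$ has a term $f_i+c$, let $\hat v_{ij}=f_j(T)-f_i(0)-c$. If $i$ has a term $f_j+c$, let $\hat v_{ij}=f_j(T)-f_i(0)+c$. Then
\begin{equation}\label{eq:slack}
u_j+q_i-\hat v_{ij}=(f_i+c)-f_j\qquad\text{or}\qquad u_j+q_i-\hat v_{ij}=f_i-(f_j+c),
\end{equation}
respectively. We set $v_{ij}=\max\{0,\hat v_{ij}\}$ for these pairs and $v_{ij}=0$ for the others. Finally, one more buyer $j_0$ has any demand $d_{j_0}\ge w_o$. She values $o$ at $\theta$ and everything else at zero. This value is the only number that depends on $\theta$.

\begin{lemma}\label{lem:market}
In $M_\theta$ we have $\nrm{p^*}=\theta$, and $p^*_i=q_i(\theta)$ for every output $i$.
\end{lemma}
\begin{proof}
Take all functions and parents at time $\theta$, and let $u_{j_0}=0$. By \eqref{eq:slack}, we have $u_j+q_i=v_{ij}$ for a gate and its parent, $u_j+q_i\le v_{ij}$ for an output and its parent, and $u_j+q_i\ge v_{ij}$ for all other pairs. Equality also holds for $o$ and $j_0$. A gate without a parent equals one of its constant terms. Since it is nondecreasing, this gives $u_j=0$ for a min gate and $q_i=0$ for a max gate.

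Going from the last node to the first, let $w'_z$ be $w_z$ minus the sum of $w'_c$ over the children $c$ of $z$. By admissibility, $0<w'_z\le w_z$. Define $x$ by putting $w'_z$ on the pair formed by $z$ and its parent, $w'_o$ on the pair $(o,j_0)$, and zero elsewhere. Then $x$ is feasible, and the unsaturated nodes are exactly the gates without a parent. An output has no children, so all its units go to its parent. Thus $(u,q)$ and $x$ satisfy \eqref{eq:cs}. It follows that $q$ minimizes $L$, and $p^*\le q\le\theta\one$ by (F1).

Choose $u^*$ so that $(u^*,p^*)$ is optimal. This pair also satisfies \eqref{eq:cs} with $x$. We show by induction along the circuit that $u^*_j=u_j$ for every min gate $j$, and $p^*_i=q_i$ for every object $i$ that has a child.

The input has a child, so $0<x_{oj_0}<w_o\le d_{j_0}$. Hence $u^*_{j_0}=0$ and $p^*_o=\theta$. For a gate without a parent, both values are zero. In the remaining cases the node and its parent form a pair with $0<x_{ij}<b_i$. Then $u_j^*+p_i^*=v_{ij}=u_j+q_i$, and the claim passes from the parent to the node.

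An output $i$ has a term that equals $f_i$ and refers to a buyer $j$ other than its parent. As $x_{ij}=0$, we get $p_i^*\ge v_{ij}-u_j=q_i$.
\end{proof}

\subsection{Fast auctions track the outputs}

Run an auction on $M_T$. It takes at least $T$ rounds. Let $\pi(t)$ be its price vector after $t$ rounds.

\begin{lemma}\label{lem:track}
Suppose the auction is $(1+\eps)$-fast. For every output $i$ and every $\theta\in\{0,\dots,T\}$, the \emph{lag} $q_i(\theta)-\pi_i(\theta)$ is almost surely nonnegative and has expectation at most $\eps\theta$. In particular, it is almost surely zero for a round-optimal auction.
\end{lemma}
\begin{proof}
Run the auction on $M_\theta$ with the same random choices. After $t<\theta$ rounds the price of $o$ is below $\theta$, so all reports are the same in both markets. Hence the run on $M_\theta$ also reaches $\pi(\theta)$ after $\theta$ rounds. By Lemma~\ref{lem:market}, it must end with price $q_i(\theta)$ for $i$. So the lag is nonnegative and at most the number of remaining rounds. This number has expectation at most $\eps\theta$.
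\end{proof}

\subsection{Folding}

For an integer $W\ge1$, let $Z_W(t)$ be the distance from $t$ to the nearest multiple of $2W$, and put
\[
F_W(t)=\tfrac12\big(t+Z_W(t)\big),\qquad G_W(t)=\tfrac12\big(t-Z_W(t)\big).
\]
These two staircases take turns rising for $W$ time units, starting with $F_W$. On $[0,T]$ we have $F_T(t)=t$ and $G_T(t)=0$.

\begin{lemma}\label{lem:fold}
Let $r\ge2$ be an integer. For $k=0,\dots,r$ let $A_k=\max\{F_{rW}-kW,G_{rW}\}$ and $B_k=\min\{F_{rW}-kW,G_{rW}\}$. Then
\begin{align*}
F_W&=\min_{k\text{ even}}\big(A_k+\tfrac k2W\big)=\max_{k\text{ odd}}\big(B_k+\tfrac{k+1}2W\big),\\
G_W&=\min_{k\text{ odd}}\big(A_k+\tfrac{k-1}2W\big)=\max_{k\text{ even}}\big(B_k+\tfrac k2W\big).
\end{align*}
Moreover, $A_0=F_{rW}$, $A_r=B_0=G_{rW}$ and $B_r=F_{rW}-rW$.
\end{lemma}
\begin{proof}
Let $s=Z_{rW}(t)\in[0,rW]$. Then $A_k$ and $B_k$ equal $\frac12(t-kW\pm|s-kW|)$, with the plus sign for $A_k$. Since $s\equiv\pm t\pmod{2W}$, the minimum of $|s-kW|$ is $Z_W(t)$ over even $k$ and $W-Z_W(t)$ over odd $k$. Substituting gives all the identities.
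\end{proof}

\section{Round-optimal auctions need exponentially many phases}\label{sec:lower}

\begin{theorem}\label{thm:lower}
In each of the following cases there is a market on which every round-optimal auction almost surely has at least the stated number of phases.
\begin{enumerate}
\item[(a)] For $n\ge4$: $2^{n-2}$ phases, with $n$ buyers, $n$ objects and numbers of $O(n)$ bits.
\item[(b)] For $D\ge16$ and $2\log_2D\le m\le D$: $mD/64$ phases, with at most $\log_2D$ buyers, at most $m$ objects and total demand at most $D$.
\item[(c)] For $n,m\ge6$: $1.18^{-\min\{n,m\}}(n+m)^{-9/2}\binom{n+m}{n}^{1/2}$ phases, with at most $n$ buyers and at most $m$ objects.
\end{enumerate}
\end{theorem}

The idea is to let some output change its slope at every integer time. By Lemma~\ref{lem:track}, each of the $T$ rounds on $M_T$ is then a phase of its own, so long steps save nothing. Parts (a) and (b) use the following circuit.

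\begin{lemma}\label{lem:binary}
For integers $h\ge0$ and $W\ge2$, there is a market with $h+4$ buyers and $h+W$ objects on which every round-optimal auction almost surely has $2^hW$ phases. The demand of $j_0$ can be any integer that is at least $2^{h+2}$, and the other demands sum to $2^{h+2}+W-1$. Without $j_0$, the buyer-optimal prices are zero.
\end{lemma}
\begin{proof}
Let $T=2^hW$ and $W_l=T/2^l$. Write $F^l=F_{W_l}$ and $G^l=G_{W_l}$. Lemma~\ref{lem:fold} with $r=2$ gives $F^l=\min\{F^{l-1},G^{l-1}+W_l\}$ and $G^l=\max\{G^{l-1},F^{l-1}-W_l\}$. Hence, on $[0,T]$,
\begin{equation}\label{eq:binary}
F^l=\min\big\{t,\ G^k+W_{k+1}\ (0\le k<l)\big\},\qquad
G^l=\max\big\{0,\ F^k-W_{k+1}\ (0\le k<l)\big\},
\end{equation}
where $G^0$ is the constant zero. These formulas define min gates $F^0,\dots,F^h$ and max gates $G^1,\dots,G^h$. Add a min gate that copies $G^h=G_W$ and a min gate with the constant value $T$. For $k=1,\dots,W-1$, add an output with the terms $T$, $F_W-k$ and $G_W$, taken from the corresponding min gates. We always select its first term. It computes
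\[
\max\{F_W-k,G_W\}=\tfrac12\big(t-k+|Z_W(t)-k|\big).
\]
Let $t$ be an integer in $(0,T)$. If $0<Z_W(t)<W$, the output with $k=Z_W(t)$ changes slope at $t$. Otherwise all outputs do. So there are $T$ phases on $M_T$.

Give weight $2^{h+2}$ to $o$, weight $2^{h-l+1}$ to $F^l$ and $G^l$, weight $W$ to the constant gate, and weight one to the copy and the outputs. The children of a gate of level $l$ include at most one gate from each later level, and possibly the copy. They weigh at most $2^{h-l+1}-1$. The children of $o$ weigh at most $2^{h+2}-2$, and those of the constant gate weigh $W-1$. So the weights are admissible, and the stated sizes follow by counting. Removing $j_0$ has the same effect as setting $\theta=0$, which gives $p^*=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Lemma~\ref{lem:binary} take $d_{j_0}=2^{h+2}$. For (a), let $h=n-4$ and $W=4$. For (b), let $h=\lfloor\log_2D\rfloor-4$ and $W=\lceil m/2\rceil$. Then $h+W\le m$, the total demand is $2^{h+3}+W-1\le D$, and $2^hW\ge mD/64$.

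For (c), Lemma~\ref{lem:fold} obtains $F_W,G_W$ from $F_{rW},G_{rW}$ with two min gates and $r-1$ max gates, or with two max gates and $r-1$ min gates. We use the first form if $n\le m$ and the second otherwise. If a gate would refer to a gate of its own kind, we substitute the terms of the latter, and keep only the relevant one of several terms referring to the same node.

Let $a=\lfloor\min\{n,m\}/2\rfloor-2$ and $\ell=\max\{n,m\}-4$. Choose integers $r_1,\dots,r_a$ that differ by at most one and have average $\rho=1+\ell/a\ge3$. Let $T=r_1\cdots r_a$. From $F_T$ and $G_T$ we obtain $F_1$ with $2a$ gates of one kind and $\ell$ of the other. Add a min gate copying $F_1$, a min gate with constant value $T$, and an output on these two. Counting also $j_0$ and the first two nodes, we have at most $n$ buyers and $m$ objects. The output computes $F_1$, so there are $T$ phases.

Linear interpolation of $\ln$ between consecutive integers that are at least $3$ has error at most $1/72$. Hence $T\ge(\rho e^{-1/72})^a$. Let $c=\ell/(2a)$. By concavity,
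\[
\ln\frac{(c+1)^{c+1}}{c^c}=\int_c^{c+1}(1+\ln x)\,dx\le1+\ln\big(c+\tfrac12\big)=\ln\frac{e\rho}{2}.
\]
Since $n+m\le2a+\ell+9$, the entropy bound for binomial coefficients gives
\[
\binom{n+m}{n}\le(n+m)^9\binom{2a+\ell}{2a}\le(n+m)^9\Big(\frac{(c+1)^{c+1}}{c^c}\Big)^{2a}\le(n+m)^9\Big(\frac{e^{73/72}}2\Big)^{2a}T^2.
\]
The claim follows from $e^{73/72}/2<1.18^2$ and $2a\le\min\{n,m\}$.
\end{proof}

\section{The flow-based auction nearly meets the lower bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
On every market with $n\ge2$ buyers and $m$ objects, the flow-based auction has at most
\[
120\,(n+m)^3\Big(\frac{(n+m)^{n+m}}{n^nm^m}\Big)^{1/2}=O\big((n+m)^{7/2}\big)\binom{n+m}{n}^{1/2}
\]
phases. For $m=n$ this is $O(n^32^n)$.
\end{theorem}

In each round, some buyers and objects rise and the others rest. We grow a set of rising ones and a set of resting ones separately, and each added element splits a time interval in two. The sets are disjoint, so each needs to be grown only halfway. This gives the square root.

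\subsection{The price path}

We view the auction as minimizing $L$ under a growing price ceiling; compare \cite{MS14}. For real $t\ge0$, let $(P_t)$ be the problem of minimizing $\Psi(u,p)$ subject to $u\ge0$ and $0\le p\le t\one$.

In the coordinates $y=(-u,p)$, the function $\Psi$ is a linear function plus convex functions of differences of two coordinates. It is therefore submodular and linear along $\one$, and satisfies \eqref{eq:sub} for real arguments. So the optimal solutions of $(P_t)$ form a compact lattice. Let $y(t)=(-u(t),p(t))$ be its least element.

Call $v_{ij}-u_j(t)$ the \emph{bid} of $j$ on $i$. With $u(t)$ fixed, the optimal values of $p_i$ are the projections onto $[0,t]$ of the numbers between the two largest bids. Thus $p_i(t)$ is the projection of the second largest bid. Let $q_i(t)$ be the projection of the largest bid. Then $(u(t),q(t))$ is optimal too.

Define a graph $\Gamma(t)$ on $N\cup\Omega\cup\{\top,\bot\}$. Join $i$ to $j$ if $u_j(t)+q_i(t)=v_{ij}$. Join $i$ to $\top$ if $q_i(t)=t$, and to $\bot$ if $q_i(t)=0$. Join $j$ to $\bot$ if $u_j(t)=0$.

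\begin{lemma}\label{lem:path}
Every component of $\Gamma(t)$ contains $\top$ or $\bot$. The functions $-u_j$, $q_i$ and $p_i$ are staircases. For integers $t\le\nrm{p^*}$, the flow-based auction is at $p(t)$ after $t$ rounds.
\end{lemma}
\begin{proof}
No object is isolated, so a component without $\top$ and $\bot$ contains a buyer. Shifting $(-u,q)$ on this component by a small amount in either direction keeps it feasible and changes $\Psi$ linearly. The downward shift is therefore optimal, which contradicts the choice of $y(t)$.

For $t\le t'$, apply \eqref{eq:sub} for $\Psi$ to $y(t)$ and $y(t')$, once with $\alpha=0$ and once with $\alpha=t'-t$. Each time, one resulting point is feasible for $(P_t)$ and the other for $(P_{t'})$, so both are optimal. This gives $y(t)\le y(t')\le y(t)+(t'-t)\one$. In particular, $u$ is continuous. By the first claim, $-u_j(t)\in\Z\cup(\Z+t)$ for all $t$. Hence $-u_j$ is a staircase, and so are $q_i$ and $p_i$.

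For integer $t$, we thus have $p(t+1)=p(t)+\chi_X$ for some $X$. This vector is the least minimizer of $L$ on $[0,t+1]^\Omega$, a box that contains every $p(t)+\chi_Y$. So $X$ is the set in (F2).
\end{proof}

\subsection{Counting the phases}

Identify the rounds with the time intervals $[\tau,\tau+1]$. A buyer $j$ or object $i$ \emph{rises} in a round if $-u_j$, respectively $q_i$, has slope one there. Otherwise it \emph{rests}. We let $\top$ rise and $\bot$ rest. At the midpoint of a round, exactly the resting vertices have integer values, so no edge joins the two kinds. By Lemma~\ref{lem:path}, each kind induces a connected subgraph.

Each function $v_{ij}-u_j(t)-t$ is nonincreasing. We can therefore divide the rounds into at most $2nm+1$ intervals, called \emph{epochs}, in each of which all these functions have constant signs at the midpoints. An object is \emph{capped} in an epoch if one of its bids is at least $t$ at the midpoints. A capped object has $q_i(t)=t$ there and rises throughout the epoch. Any other object has $q_i(t)<t$ and $u_j(t)+q_i(t)\ge v_{ij}$ for all $j$ at all midpoints of the epoch.

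\begin{lemma}\label{lem:split}
Let $J$ be an interval of rounds within an epoch, and suppose that $A\subseteq N\cup\Omega$ rises throughout $J$. Then $J$ splits into three possibly empty intervals. In one, no buyer or object outside $A$ rises. In another, a fixed buyer outside $A$ rises throughout. In the third, a fixed object outside $A$ rises throughout. The same holds with ``rests'' in place of ``rises''.
\end{lemma}
\begin{proof}
Consider a round of $J$ in which a buyer or object outside $A$ rises. At its midpoint, an edge joins some $a\in A\cup\{\top\}$ to a rising vertex $c\notin A\cup\{\top\}$.

If one end is a capped object, the edge is present at all midpoints of the epoch, so $c$ rises throughout $J$. This covers the case $a=\top$. Otherwise the edge joins a buyer $j$ and an object $i$, and its slack $u_j+q_i-v_{ij}$ is nonnegative at all midpoints. If $c=j$, the slack is nondecreasing on $J$, because $i$ rises throughout. It is then zero at all earlier midpoints of $J$, so $c$ has been rising since the start of $J$. If $c=i$, the slack is nonincreasing, and $c$ rises until the end of $J$.

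Take the longest initial part of $J$ throughout which one buyer outside $A$ rises. Then take the longest final part of the remainder throughout which one object outside $A$ rises. By the above, nothing outside $A$ rises in between.

For resting vertices, take an edge from $A\cup\{\bot\}$ to another resting vertex $c$. Neither end is capped. So its slack, which is $u_c$ or $q_c$ for an edge at $\bot$, is nonnegative at all midpoints. It is nondecreasing on $J$ if $c$ is an object and nonincreasing if $c$ is a buyer. The same argument applies with buyers and objects exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Give each buyer the factor $n/(n+m)$ and each object the factor $m/(n+m)$. Let $\omega(A)$ be the product of the factors in $A$, and let $\omega_0=\omega(N\cup\Omega)$.

Fix an epoch. Start with $A=\varnothing$ and apply Lemma~\ref{lem:split} recursively, adding the new buyer or object to $A$ on its interval, as long as $\omega(A)>\sqrt{\omega_0}$. This partitions the epoch into intervals. On each of them, either the set of rising vertices is constant, or a set $A$ with $\omega(A)\le\sqrt{\omega_0}$ rises throughout.

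To count the intervals, consider the binary tree of words in the letters ``buyer'' and ``object'', in which a word has children if the product of its factors exceeds $\sqrt{\omega_0}$. Each word accounts for at most one interval. The products at the leaves sum to one, and each exceeds $1/K$, where
\[
K=\frac{n+m}{\min\{n,m\}\sqrt{\omega_0}}.
\]
So there are at most $K$ leaves and at most $2K$ intervals.

Do the same for resting vertices. The common refinement of the two partitions has at most $4K$ intervals. We claim that the set of rising vertices is constant on each. The only case to check is that a set $A$ rises and a set $A'$ rests throughout, with $\omega(A)\omega(A')\le\omega_0$. These sets are disjoint and all factors are below one. Hence $A\cup A'=N\cup\Omega$, as required.

On such an interval all bids are affine. At every time, $p_i(t)$ lies on one of three lines of slope one ($t$ and the two largest rising bids) or one of three lines of slope zero ($0$ and the two largest resting bids). So it changes slope at most nine times, and the interval meets at most $9m+1$ phases. In total there are at most
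\[
(2nm+1)\cdot4K\cdot(9m+1)\le120(n+m)^3/\sqrt{\omega_0}
\]
phases. Finally, $\binom{n+m}{n}\omega_0\ge1/(n+m+1)$, because the left side is the largest probability of a binomial distribution with $n+m$ trials.
\end{proof}

\section{Trading rounds for phases}\label{sec:trade}

A small allowance of extra rounds removes the exponential growth, at a cost inversely proportional to the allowance.

\begin{theorem}\label{thm:trade}
\begin{enumerate}
\item[(a)] Let $0<\eps\le1/32$ and let $h\ge2\log_2(1/\eps)$ be an integer. There is a market with $h+3$ buyers, $2h+2$ objects and $\nrm{p^*}=2^h$ on which every $(1+\eps)$-fast auction has at least $h/(128\eps)$ phases in expectation.
\item[(b)] For $0<\eps\le1$ there is a deterministic $(1+\eps)$-fast auction with increments in $\{0,1\}^\Omega$ that has $O(nm^2\eps^{-1}\log(2+\nrm{p^*}))$ phases on every market.
\end{enumerate}
\end{theorem}

\subsection{The lower bound}

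\begin{proof}[Proof of Theorem~\ref{thm:trade}(a)]
Take the gates \eqref{eq:binary} with $T=2^h$ and $W_l=2^{h-l}$, and a min gate with constant value $T$. For $l=0,\dots,h$, add an output with the terms $T$ and $F^l$. Then $F_W$ is an output for every power of two $W\le T$. We run the auction on $M_T$.

Let $k$ be one of the at least $h/2$ integers in $[h/2-1,h-1]$. Let $W$ be the power of two with $8\eps2^k\le W<16\eps2^k$, so that $4\le W<2^{k-1}$. The interval $[2^k,2^{k+1}]$ consists of more than $1/(32\eps)$ periods $[s-W,s+W]$, where $s$ is an odd multiple of $W$.

Suppose no phase ends strictly inside such a period. Then the price of the output $i$ computing $F_W$ is affine on it. Since lags are nonnegative,
\[
\pi_i(s)\le\tfrac12\big(F_W(s-W)+F_W(s+W)\big)=F_W(s)-W/2.
\]
So the lag at $s$ is at least $W/2\ge2\eps s$. By Lemma~\ref{lem:track} and Markov's inequality, this has probability at most $1/2$. Summing over all periods and all $k$ proves the bound.
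\end{proof}

\subsection{An auction with few phases}

The auction guesses the valuations, plans $\delta$ rounds ahead, and walks to the planned prices in at most $m$ phases. We will see that the guess can fail only $n(m+1)$ times.

Add a dummy object $0$ with infinite supply, value zero and price zero. For integer prices $p$, let $\mu_j(p)$ be the payoff of the $d_j$-th best unit for $j$. Call $v_{ij}-p_i-\mu_j(p)$ the \emph{gap} of the pair $(i,j)$. Let $U_j$ and $E_j$ be the sets of objects with positive and zero gap, respectively. They can be read off the tier report, and $b(U_j)<d_j\le b(U_j\cup E_j)$, where $b(\cdot)$ denotes total supply.

When $\chi_X$ is added to $p$, the value $\mu_j$ drops by one if $b(U_j)+b(E_j\setminus X)<d_j$, and is unchanged otherwise. The value $V_j$ drops by
\[
b(U_j\cap X)+\max\{0,\ d_j-b(U_j)-b(E_j\setminus X)\}.
\]
Thus the signs of the gaps at $p$ determine $L(p+\chi_X)-L(p)$. They also determine the change of every gap, which lies in $\{-1,0,1\}$. Call a pair \emph{known} once its gap has been zero. From then on the auctioneer can keep track of this gap exactly.

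Let $\eta=\eps/(n(m+1))$. The auction works in \emph{blocks}. At the start of a block, let $p$ be the current prices and let $s$ be the number of rounds spent in complete blocks so far, as defined in Step~4.
\begin{enumerate}
\item Stop if $L(p+\chi_X)\ge L(p)$ for all $X$. Otherwise let $\delta=\max\{1,\lfloor\eta s\rfloor\}$.
\item Let $g_{ij}$ be the current gap for known pairs, and $\delta+1$ times the sign of the gap for the others. Put $\tilde v_{ij}=p_i+g_{ij}-g_{0j}$, and let $\tilde L$ be the Lyapunov function of $\tilde v$.
\item Let $q$ be the least minimizer of $\tilde L$ among the integer vectors in $[p,p+\delta\one]$, and let $\gamma=\nrm{q-p}$.
\item Visit $p^k=p\vee(q-(\gamma-k)\one)$ for $k=1,\dots,\gamma$, but end the block as soon as a new pair becomes known. The block is \emph{complete} if no new pair becomes known, or if $\delta=1$.
\end{enumerate}
Negative entries of $\tilde v$ can be replaced by zero without changing $\tilde L$, so $\tilde L$ satisfies \eqref{eq:sub}. With $p^0=p$, we have $p^{k+1}=p^k+\chi_{X_k}$ for $X_k=\{i\mid q_i-p_i\ge\gamma-k\}$. These sets are nested, so a block meets at most $m$ phases.

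The first part of the next lemma shows that each $X_k$ is an excess-demand set in the sense of \cite{AAT,MS26}. That raising such a set is safe is known from those papers; we include the short argument.

\begin{lemma}\label{lem:block}
If a block starts at $p\le p^*$, then all prices it visits are at most $p^*$. If it is complete, then $\nrm{p^*-q}\le\max\{0,\nrm{p^*-p}-\delta\}$.
\end{lemma}
\begin{proof}
The gaps of $\tilde v$ at $p$ are the numbers $g_{ij}$. As long as no new pair becomes known, the gaps of $v$ and $\tilde v$ have the same signs. Indeed, by induction they change by the same amounts. They agree on known pairs, and on the other pairs neither reaches zero, since a block has at most $\delta$ rounds.

Suppose the auction moves from $p^k\le p^*$ to $p^{k+1}$, and that $Y=\{i\mid p_i^{k+1}>p_i^*\}\subseteq X_k$ is nonempty. Inequality \eqref{eq:sub} with $\alpha=\gamma-k-1$ gives
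\[
\tilde L(p^{k+1}-\chi_Y)+\tilde L(q)\ge\tilde L(p^{k+1})+\tilde L(q-\chi_Y).
\]
By the choice of $q$ we have $\tilde L(q-\chi_Y)>\tilde L(q)$. Hence $\tilde L(p^{k+1}-\chi_Y)>\tilde L(p^{k+1})$. Both arguments lie in $p^k+\{0,1\}^\Omega$ and the signs agree at $p^k$, so the same inequality holds for $L$. Since $p^{k+1}-\chi_Y=p^{k+1}\wedge p^*$, inequality \eqref{eq:sub} with $\alpha=0$ yields $L(p^{k+1}\vee p^*)<L(p^*)$. This contradicts (F1).

Now let the block be complete. Suppose that $\rho=\nrm{p^*-q}$ exceeds both $0$ and $\nrm{p^*-p}-\delta$, and let $Y=\{i\mid p_i^*-q_i=\rho\}$. Then $q+\chi_Y\le p+\delta\one$, so $\tilde L(q+\chi_Y)\ge\tilde L(q)$. The same holds for $L$: either the signs agree at $q$, or $\delta=1$ and both vectors lie in $p+\{0,1\}^\Omega$. But \eqref{eq:sub} with $\alpha=\rho-1$ gives
\begin{equation}\label{eq:progress}
L(q)-L(q+\chi_Y)\ge L(p^*-\chi_Y)-L(p^*)>0,
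\end{equation}
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}(b)]
Write $P=\nrm{p^*}$. The prices never exceed $p^*$. Inequality \eqref{eq:progress} is valid at every integer vector $q\le p^*$ other than $p^*$, with $Y$ defined as above. So Step~1 stops exactly at $p^*$.

A complete block has at most $\min\{\delta,\nrm{p^*-p}\}$ rounds and reduces the distance to $p^*$ by at least this amount. No block increases the distance. Hence $s\le P$ throughout. Every incomplete block makes a new pair known and has at most $\delta\le\eta P$ rounds. So the total number of rounds is at most $P+n(m+1)\eta P=(1+\eps)P$.

Every complete block that does not end at $p^*$ has exactly $\delta\ge(1+\eta s)/3$ rounds. It therefore multiplies $1+\eta s$ by at least $1+\eta/3$. Together with the at most $n(m+1)\le1/\eta$ incomplete blocks, this gives $O(\eta^{-1}\log(2+P))$ blocks. Each meets at most $m$ phases.
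\end{proof}

\section{Reoptimization}\label{sec:reopt}

Buyer-optimal prices do not fall when demands grow or buyers arrive \cite[Section~4]{EMPRV}. The flow-based auction can therefore be restarted from the old prices. Eickhoff et al.\ observe that one additional unit of demand can cause arbitrarily many rounds, and ask for which perturbations few updates suffice. For increases in demand, with updates counted as phases, the answer is as follows.

\begin{corollary}
Suppose demands are increased or buyers are added, so that the total demand grows by $\Delta$. Restarted from the old buyer-optimal prices, the flow-based auction has at most $m\Delta$ phases. For $4\le\Delta\le2^{m/2}$, a single new buyer of demand $\Delta$ can cause at least $m\Delta/16$ phases.
\end{corollary}
\begin{proof}
The value $V_j$ is the sum of the $d_j$ largest unit payoffs, dummy units included. Each of these drops by at most one when $\chi_X$ is added. At the old prices $p$, we had $L(p)-L(p+\chi_X)\le0$ for all $X$. In the new market this difference is thus at most $\Delta$, and (F3) applies.

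For the lower bound, use Lemma~\ref{lem:binary} with $h=\lfloor\log_2\Delta\rfloor-2$, $W=m-h$ and $d_{j_0}=\Delta$, and let $j_0$ be the new buyer. The old prices are zero, and $2^hW\ge(\Delta/8)(m/2)$.
\end{proof}

\section{Conclusion and outlook}

The pseudo-polynomial number of long steps in the flow-based auction is forced by its optimal number of rounds. An auction that has to finish on time must stay close to the equilibrium of every market that it cannot yet rule out, and these equilibria can zigzag exponentially often. With a fraction $\eps$ of extra rounds, the number of phases depends linearly on $1/\eps$, up to the polynomial factors in Theorem~\ref{thm:trade}.

Two gaps remain. When $m/n$ is a constant other than one, Theorems~\ref{thm:lower}(c) and~\ref{thm:upper} do not determine the exact base of the exponential growth. We also do not know how much of the factor $nm^2$ in Theorem~\ref{thm:trade}(b) is necessary. Moreover, that theorem counts changes of direction, while the auction reads reports in every round. It is not a bound on the number of oracle calls.

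\end{document}
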